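\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks[1]

\begin{document}

\title{Smart Meter Privacy with an Energy Harvesting Device and a Large Finite Battery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A household can conceal its consumption from a \textit{smart meter} (SM) by serving part of it with harvested energy. With an infinite battery, the minimum information leakage rate is known to equal the privacy-power function at the mean harvesting rate. This paper determines the additional leakage caused by a finite capacity $B$ as $B\to\infty$, for mutually independent i.i.d.\ loads and harvests on finite alphabets. The harvest may be hidden from the utility provider or known to it. If the mean harvest is positive but below the level needed for perfect privacy, the excess leakage has order exactly $B^{-2}$. For each load distribution and all but finitely many such harvesting rates, the leading constant is identified as the value of a Brownian variational problem, and is bounded explicitly from both sides. At the critical level the leakage has order $B^{-1}$. Above it, the leakage has order $Be^{-\theta B}$ unless it is identically zero. The exact leading term is found in both of these cases. For a binary load, a hidden random harvest can give a far smaller excess leakage than a constant harvest with the same mean.
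\end{abstract}

\section{Introduction}

Frequent readings from \textit{smart meters} (SMs) help a utility provider (UP) to balance supply and demand. The same readings reveal which appliances a household uses, and when. A user who owns an energy harvesting device (EHD) and a battery has a physical defence, since demand that is served locally never reaches the meter. What can still be learned is commonly measured by the mutual information rate between the demand and the readings.

Under an average constraint on the local energy, the least leakage is a rate-distortion function, called the privacy-power function \cite{GVG}. Giaconi, G\"und\"uz and Poor \cite{GGP15} showed that an EHD with an infinite battery attains this value, and they also solved the case without a battery. They left finite capacities open. Their journal paper \cite{GGP18} treats finite batteries by numerically optimizing suboptimal policies; see also \cite{TGP}. Dynamic programs for related finite-battery models appear in \cite{GG16,EDG}. Li, Khisti and Mahajan \cite{LKM} solved a different model, with no harvesting and a battery charged from the grid. For a uniform load they give a lower bound of order $B^{-2}$ and an upper bound of order $B^{-1}$. For additive concave utilities, Srivastava and Koksal \cite{SK} achieve a loss of order $(\log B)^2/B^2$. We are not aware of an earlier determination of the large-battery behaviour in the model of \cite{GGP15}.

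We refine the infinite-battery theorem of \cite{GGP15} by finding its first correction, for i.i.d.\ loads and harvests on finite alphabets. There are three regimes, with corrections of order $B^{-2}$, $B^{-1}$ and $Be^{-\theta B}$. The converses cover all causal randomized policies. They match the achievability results in the leading constant, except at finitely many harvesting rates in the first regime, where we determine only the order. In that regime the constant is a variational quantity, for which we give explicit bounds but no closed form.

Several ideas are borrowed. Steering a buffer by a small state-dependent drift, and bounding the resulting loss by convexity, are familiar from \cite{BG,SK}. Replacing a storage problem by a Brownian control problem goes back at least to \cite{Har}. Our explicit upper bound uses the taboo process \cite{Kni} and F\"ollmer's entropy inequality \cite{Leh}, and the third regime uses the excursion analysis of random walks, as in \cite{Igl}. The additional difficulty here is that leakage is not an additive cost, because the UP learns about the battery from the whole sequence of readings.

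Section~\ref{sec:model} gives the model. Sections~\ref{sec:scarce}, \ref{sec:balanced} and~\ref{sec:abundant} treat the three regimes. Section~\ref{sec:binary} evaluates the results for a binary load, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

In slot $t$ the user demands the input load $X_t\in\mathcal X$, the EHD supplies $E_t\in\mathcal E$, and the meter reads the output load $Y_t$. The sequences $\{X_t\}$ and $\{E_t\}$ are i.i.d.\ and mutually independent, with laws $p$ and $p_E$. Their supports $\mathcal X,\mathcal E\subset[0,\infty)$ are finite, and $|\mathcal X|\ge2$. We write $\bar P=\E E>0$ and $\sigma_E^2=\Var E$. The locally supplied energy $V_t=X_t-Y_t$ and the battery state $S_t$ satisfy
\begin{equation}\label{eq:battery}
0\le V_t\le\min\{X_t,S_t+E_t\},\qquad S_{t+1}=S_t+E_t-V_t-O_t,
\end{equation}
where $O_t=(S_t+E_t-V_t-B)^+$ is the overflow. We take $S_1=B$. This does not affect leakage rates, since the battery can be filled in finite expected time.

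\subsection{Definitions}

\begin{definition}
As in \cite{GGP18}, a \textit{policy} chooses $Y_t$ from $(X^t,E^t,Y^{t-1})$ and private randomness, subject to (\ref{eq:battery}). The minimum leakage rates with a \textit{hidden} and a \textit{known} harvest are
\[
\I_B=\inf\limsup_{N\to\infty}\tfrac1N I(X^N;Y^N),\qquad
\bar\I_B=\inf\limsup_{N\to\infty}\tfrac1N I(X^N;Y^N|E^N),
\]
where the infima are over policies.
\end{definition}

Independence gives $\I_B\le\bar\I_B$. Rounding each $Y_t$ up to the next point of $\mathcal X$ saves energy and cannot increase leakage \cite[Lemma~2]{GGP18}. We therefore assume $Y_t\in\mathcal X$, and subtract $\min\mathcal X$ from both loads. \emph{From now on $\min\mathcal X=0$}, and $\mu=\E X$. In achievability proofs we may also discard energy and count it in $O_t$: the policy then acts on a book value of $S_t$, and the true state is at least as large.

\begin{theorem}[{\cite[Theorem 2]{GGP15}}]\label{th:old}
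Let $\I(P)=\min\{I(X;Y):0\le Y\le X,\ \E[X-Y]\le P\}$. With an infinite battery, the minimum leakage rate is $\I_\infty=\I(\bar P)$.
\end{theorem}

Logarithms are natural. Put
\[
\lambda_0=\min_{y\in\mathcal X,\,y>0}\frac1y\log\frac1{\Pr\{X\ge y\}}>0.
\]
Given $Y_t=y$, the load lies in $\{x\ge y\}$, so its conditional law has divergence at least $\lambda_0y$ from $p$. Hence
\begin{equation}\label{eq:lin}
I(X^n;Y^n)\ge\sum_{t=1}^n I(X_t;Y_t)\ge\lambda_0\sum_{t=1}^n\E Y_t .
\end{equation}
In particular, $\I(P)=0$ exactly when $P\ge\mu$.

Throughout, $K\ge1$ is an upper bound on $X$ and $2E$, and $h$ is the binary entropy. Constants $C$ do not depend on $B$ and may change from line to line. We write $\Av A$ for the limit of $N^{-1}\sum_{t\le N}\E A_t$ along any subsequence on which the averages in question converge.

We use the standard properties of divergence on Polish spaces \cite{DE}: convexity, the chain rule, data processing, joint lower semicontinuity under weak convergence, and
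\begin{equation}\label{eq:DV}
D(P\|\Pi)=\sup_\varphi\{\E_P\varphi-\log\E_\Pi e^\varphi\},
\end{equation}
where $\varphi$ ranges over bounded measurable or over bounded continuous functions. For a finite-valued $U$ we also have
\begin{equation}\label{eq:mix}
D(P\|\Pi)\le\sum_u\Pr\{U=u\}\,D(P_{\cdot|U=u}\|\Pi)\le D(P\|\Pi)+H(U).
\end{equation}

\section{EHD with a Scarce Harvest}\label{sec:scarce}

Let $0<\bar P<\mu$. Let $W$ be a channel attaining $\I(\bar P)$, with output law $q$ and joint law $P^*=pW$. The Kuhn--Tucker conditions of rate-distortion theory \cite[Sec.~9.4]{Gal} give $\E_{P^*}V=\bar P$ and a number $\lambda>0$ such that
\begin{gather}
W(y|x)=\frac{q(y)e^{-\lambda(x-y)}\one\{y\le x\}}{z(x)},\qquad z(x)=\sum_{y\le x}q(y)e^{-\lambda(x-y)},\label{eq:W}\\
c(y)\triangleq\sum_{x\ge y}\frac{p(x)e^{-\lambda(x-y)}}{z(x)}\le1,\quad\text{with equality if }q(y)>0.\nonumber
\end{gather}
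Thus $\I_\infty=-\lambda\bar P-\E\log z(X)$. We call $\bar P$ \textit{regular} if $c(y)<1$ whenever $q(y)=0$.

Under $P^*$, put $\bar v(x)=\E[V|X=x]$ and
\[
\sigma_1^2=\Var\bar v(X),\qquad\sigma_2^2=\E\Var(V|X),\qquad\sigma^2=\sigma_1^2+\sigma_2^2+\sigma_E^2.
\]
We have $\sigma_1>0$ because $\bar v(0)=0<\bar P$, and $\sigma_2>0$ because $0<q(0)<1$. Also put
\[
g(u)=\I(\bar P+u)-\I(\bar P)+\lambda u,\qquad J=\liminf_{u\to0}2g(u)/u^2 .
\]
Then $J=\I''(\bar P)$ whenever this derivative exists.

The leading constant is described by the fluctuations of the joint type of $(X,Y)$. Let $Z$ be a continuous path on $[0,T]$, starting at zero, with coordinates indexed by the support of $P^*$. Write
\[
\xi(x)=\sum_yZ(x,y),\qquad\eta(y)=\sum_xZ(x,y),\qquad\langle v,Z\rangle=\sum_{x,y}(x-y)Z(x,y).
\]
Let $\WW$ be the law of Brownian motion with covariance $\operatorname{diag}(P^*)-P^*P^{*\mathsf T}$.

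\begin{definition}\label{def:brown}
A random triple $(s_0,\omega,Z)$ is \textit{admissible} if the following hold.
\begin{enumerate}
\item In the filtration generated by the triple, with $s_0$ known at time zero, $(\xi,\omega)$ is a Brownian motion. Here $\xi$ has the same law as under $\WW$, and $\omega$ is independent of $\xi$, scalar, and of variance $\sigma_E^2$ per unit time.
\item Almost surely, $s_0+\omega_s-\langle v,Z_s\rangle\in[0,1]$ for all $s\le T$.
\end{enumerate}
For positive integers $T$, define
\begin{align*}
\Gamma_T&=\inf\big[D(P_Z\|\WW)-D(P_\eta\|\WW_\eta)\big],\\
\bar\Gamma_T&=\inf\big[D(P_{Z\omega}\|\WW\times P_\omega)-D(P_{\eta\omega}\|\WW_\eta\times P_\omega)\big].
\end{align*}
The infima are over admissible triples for which the first divergence is finite. We call the bracket the \textit{cost} of the triple.
\end{definition}

\begin{theorem}\label{th:scarce}
If $0<\bar P<\mu$, then $\I_B-\I_\infty$ and $\bar\I_B-\I_\infty$ are both $\Theta(B^{-2})$. For a given $p$, all but finitely many $\bar P\in(0,\mu)$ are regular. If $\bar P$ is regular, the limits $\Gamma=\lim_T\Gamma_T/T$ and $\bar\Gamma=\lim_T\bar\Gamma_T/T$ exist, and
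\begin{equation}\label{eq:main}
\I_B=\I_\infty+\frac{\Gamma+o(1)}{B^2},\qquad\bar\I_B=\I_\infty+\frac{\bar\Gamma+o(1)}{B^2}.
\end{equation}
These constants satisfy
\begin{equation}\label{eq:bounds}
\frac{\pi^2}2J\sigma_1^4\le\Gamma\le\frac{\pi^2}2\,\frac{[\sigma_1^2+(\sigma_2-\sigma_E)^2]^2}{\sigma_2^2},\qquad
\frac{\pi^2}2J\sigma^4\le\bar\Gamma\le\frac{\pi^2}2\,\frac{\sigma^4}{\sigma_2^2}.
\end{equation}
\end{theorem}

By Theorem~\ref{th:old}, only the mean of the harvest matters for an infinite battery. At regular rates, Theorem~\ref{th:scarce} shows that only its mean and variance matter at the next order.

We write the proof for a hidden harvest. For a known harvest, append the harvest to both arguments of each divergence between processes, as in Definition~\ref{def:brown}. All other differences are pointed out.

\subsection{The Excess Leakage}

Define the backward channel $Q(x|y)=p(x)e^{-\lambda(x-y)}\one\{x\ge y\}/(z(x)c(y))$, so that $P^*=qQ$. For a law $P$ of a pair $Y\le X$ with $X\sim p$, put $\Delta(P)=I(X;Y)-\I_\infty+\lambda(\E V-\bar P)$.

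\begin{lemma}\label{lem:single}
We have
\begin{equation}\label{eq:quad}
\Delta(P)=D(P\|P_YQ)-\E\log c(Y)\ge C^{-1}\|P-P^*\|_1^2 .
\end{equation}
Moreover, $P^*$ and $\lambda$ are unique, $J>0$, and only finitely many rates are not regular.
\end{lemma}

\begin{proof}
The equality follows by substituting $Q$. Pinsker's inequality gives $\|P-P_YQ\|_1^2\le2\Delta(P)$. Taking $X$-marginals gives the same bound for the vector $\sum_y(P_Y(y)-q(y))Q(\cdot|y)$. The matrix $Q$ is triangular with positive diagonal, so $\|P_Y-q\|_1^2\le C\Delta(P)$. This proves (\ref{eq:quad}), and hence the uniqueness of $P^*$. Applied to the optimizer at $\bar P+u$, it gives $J>0$. The ratio $W(y|y)/W(0|y)=e^{\lambda y}q(y)/q(0)$, at any $y>0$ with $q(y)>0$, determines $\lambda$.

Suppose that $q(y)=0$ and $c(y)=1$. Let $y_-<y<y_+$ be the neighbouring points of the support of $q$, with $y_+=\infty$ allowed. The function $e^{\lambda x}z(x)$ is constant on $[y_-,y_+)$. Subtracting the equations $c=1$, after multiplying each by the corresponding $e^{-\lambda y}$, gives
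\[
\frac{e^{-\lambda y}-e^{-\lambda y_+}}{e^{-\lambda y_-}-e^{-\lambda y_+}}=\frac{\Pr\{y\le X<y_+\}}{\Pr\{y_-\le X<y_+\}}.
\]
A nontrivial linear combination of real exponentials has finitely many real zeros, and there are finitely many triples $(y_-,y,y_+)$. So only finitely many $\lambda$ can occur. Each belongs to at most one $\bar P$, because $I(X;Y)+\lambda\E V$ has a unique minimizer by (\ref{eq:quad}).
\end{proof}

For achievability, let $q_B$ be the mixture of $q$ and the uniform law on $\mathcal X$, with weight $B^{-3}$ on the latter. Define $W_B$ by (\ref{eq:W}) with $q_B$ in place of $q$. Then $W\le(1+CB^{-3})W_B$ and $W_B(x|x)\ge B^{-3}/|\mathcal X|$. Substituting $W_B$, and summing (\ref{eq:battery}), gives for every policy
\begin{equation}\label{eq:account}
I(X^N;Y^N)-N\I_\infty=D_1-D_2+\lambda\sum_{t\le N}\E O_t+O(B+NB^{-3}),
\end{equation}
where $D_1=D(P_{X^NY^N}\|(pW_B)^N)$ and $D_2=D(P_{Y^N}\|q_B^N)$.

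\subsection{Band Scheme}

This scheme achieves the right order. It will also be the fallback of the optimal scheme. For $|u|\le\sigma_2^2/K$, the channel
\[
W^u(y|x)=W(y|x)\big[1-u\,(x-y-\bar v(x))/\sigma_2^2\big]
\]
has $\E V=\bar P-u$. Bounding divergence by $\chi^2$-divergence gives $D(pW^u\|pW)\le u^2/\sigma_2^2$.

Fix $\epsilon\in(0,1]$ and let $b=\epsilon B$. The scheme manages an account $R_t\in[0,b]$. The account receives $(1-a_t)E_t$, pays $V_t$, and discards the amount $O_t$ by which it exceeds $b$. Here $a_t$ is any number determined by the past with $|a_t|\bar P\le1/b$.

Set $\gamma=4+64K^2$, and fix $r_0\ge2K$ with $\gamma/r_0\le\min\{\bar P,\sigma_2^2/K\}$. When $R_t=r$, put $d=r_0+\min\{r,b-r\}$. If $r<K$, take $Y_t=X_t$. Otherwise use $W^u$, with $u=\gamma/d$ for $r\le b/4$, $u=-\gamma/d$ for $r\ge3b/4$, and $u=0$ in between. If $W_t$ is the channel used, define the \textit{band cost}
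\[
\ell_t=D(pW_t\|pW_B)+\lambda O_t .
\]

\begin{lemma}\label{lem:band}
For large $B$, the band scheme started at $b/2$ and run up to a bounded stopping time $\tau$ satisfies $\E\sum_{t\le\tau}\ell_t\le C(1+\E\tau/b^2)$.
\end{lemma}

\begin{proof}
Let $\Phi(r)=b/(r_0+r)+b/(r_0+b-r)$. Discarding can only lower $\Phi$. The steps are bounded by $K$, and $\Phi''\le32b/d^3$ within distance $K$ of $r$.

In the two outer quarters, the mean step towards $b/2$ is at least $\gamma/d-1/b\ge\gamma/(2d)$, and $|\Phi'(r)|\ge b/(2d^2)$. By Taylor's formula, the expected change of $\Phi$ there is at most
\[
-\frac{\gamma b}{4d^3}+\frac{16K^2b}{d^3}=-\frac b{d^3}.
\]
Also, $\ell_t\le C/d^2$ if $d\ge r_0+K$, and $\ell_t\le C\log B$ otherwise. In both cases $\ell_t\le Cb/d^3$.

In the middle half, both $\ell_t$ and the expected change of $\Phi$ are at most $C/b^2$. Hence, for some constant $C'$,
\[
\E[\ell_t+C'\Phi(R_{t+1})-C'\Phi(R_t)\mid\text{past}]\le C/b^2 .
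\]
Sum this inequality, using $\Phi\ge0$ and $\Phi(b/2)\le4$.
\end{proof}

Take $b=B$ and $a_t=0$. By the chain rule and convexity, $D_1+\lambda\sum\E O_t\le\sum\E\ell_t$. Since $D_2\ge0$, (\ref{eq:account}) shows that both excess leakage rates are $O(B^{-2})$.

\subsection{Steer-and-Hide Scheme}\label{sec:steer}

We now prove that, for $\epsilon\le1/8$ and every $T$,
\begin{equation}\label{eq:ach}
\limsup_{B\to\infty}B^2(\I_B-\I_\infty)\le(1+8\epsilon)^2\,\frac{\Gamma_T+C_\epsilon}{1+T},
\end{equation}
where $C_\epsilon$ does not depend on $T$. In this subsection the capacity is $(1+8\epsilon)B$. We omit integer parts, which do not affect the limits.

\textit{Step 1: Quantizing an admissible triple.} We may assume $\Gamma_T<\infty$. Take a triple of cost at most $\Gamma_T+1$, and condition on the value of $s^*=\epsilon\lceil s_0/\epsilon\rceil$. By (\ref{eq:mix}), this raises the average cost by at most $\log(2+1/\epsilon)$. We thus obtain a constant $s^*$ and a law $P$ which satisfies condition 1) of Definition~\ref{def:brown}, has cost at most $\Gamma_T+C_\epsilon$, and obeys
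\begin{equation}\label{eq:tube}
s^*+\omega_s-\langle v,Z_s\rangle\in[0,1+\epsilon],\qquad s\le T.
\end{equation}

Put $\zeta(x,y)=Z(x,y)-W(y|x)\xi(x)$. Then $\langle v,Z\rangle=\langle\bar v,\xi\rangle+\langle v,\zeta\rangle$. Under $\WW$, the processes $\xi$ and $\zeta$ are independent Brownian motions. They are nondegenerate on the spaces $\{\sum_x\xi(x)=0\}$ and $\{\sum_y\zeta(x,y)=0\text{ for all }x\}$. Choose linear coordinates on these spaces that include $\langle\bar v,\xi\rangle$ and $\langle v,\zeta\rangle$.

Divide $[0,T]$ into $m$ blocks of length $\delta=T/m$. Quantize each coordinate using cells of length between $\delta^2/2$ and $\delta^2$ on $[-3,3]$, and two unbounded cells. Let $A_k,A_k',L_k$ be the quantized increments of $\xi,\omega,\zeta$ over block $k$; omit $A_k'$ if $\sigma_E=0$. We call these variables \textit{labels}. Under $\WW$, each value of $L_k$ has probability at least $e^{-C/\delta}$.

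\textit{Step 2: The hiding phase.} This phase has $n=TB^2$ slots, in $m$ blocks of $\delta B^2$ slots. Before each block we prepare a list of outputs for every load value $x$. The $j$th occurrence of $x$ in the block is answered by the $j$th entry of its list. If the lists are independent, with i.i.d.\ entries of law $W(\cdot|x)$, this is exactly the memoryless channel $W$. The first block uses such lists.

After block $k<m$, compute $A_k$ and $A_k'$ from its centred load counts and centred total harvest, divided by $B$. Draw $L_k$ from $P(L_k|A^k,A'^k,L^{k-1})$. For block $k+1$, use i.i.d.\ lists $(Y^x_j)_j$ conditioned on the event that the vector
\[
B^{-1}\sum_{j\le p(x)\delta B^2}\big(\one\{Y_j^x=y\}-W(y|x)\big)
\]
lies in the cell $L_k$. This rule is causal. It imitates $\zeta$ with a delay of one block.

Let $P^1$ be the resulting law of $(X^n,E^n,Y^n)$, ignoring the battery for now. Let $\Pi=(pW_B\times p_E)^n$. Let $\pi_B$ be the law of the cell under unconditioned lists, which converges to its Gaussian counterpart. The joint density of loads, harvests and lists, relative to the unconditioned construction, is
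\begin{equation}\label{eq:density}
\prod_{k<m}\frac{P(L_k|A^k,A'^k,L^{k-1})}{\pi_B(L_k)}.
\end{equation}
Hence $P^1\le M\Pi$ for large $B$, with $\log M\le CT/\delta^2$.

Under $P$, the pair $(A_k,A_k')$ is independent of all earlier labels. By the central limit theorem, the joint law of the labels in the scheme therefore converges to their law under $P$. The labels $L^{m-1}$ depend on $X^n$ only through $A^m$. Data processing, applied once before and once after the limit, gives
\begin{equation}\label{eq:listcost}
\limsup_B D(P^1_{XY}\|\Pi_{XY})\le D(P_{A^mL^{m-1}}\|\WW_{A^mL^{m-1}})\le D(P_Z\|\WW).
\end{equation}

\textit{Step 3: The path of the hiding phase.} For any $n$ slots, define the linearly interpolated paths
\begin{equation}\label{eq:scaled}
Z_s^B(x,y)=\frac1B\sum_{t\le sB^2}\big(\one\{X_t=x,Y_t'=y\}-P^*(x,y)\big),\qquad
\omega_s^B=\frac1B\sum_{t\le sB^2}(E_t-\bar P),
\end{equation}
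where $Y_t'=Y_t$ if $q(Y_t)>0$, and $Y_t'=0$ otherwise.

With unconditioned lists, Donsker's theorem applies jointly to these paths and to the partial sums of the lists. The position in list $x$ advances at rate $p(x)$, by the law of large numbers, so in the limit the list vectors of Step 2 are the block increments of $\zeta$. The density (\ref{eq:density}) is bounded and depends only on cells whose boundaries have Gaussian measure zero. Thus, under $P^1$, $(\omega^B,Z^B)$ converges weakly to some $(\hat\omega,\hat Z)$.

We can couple this limit with $(\omega,Z)\sim P$ so that the labels agree. The pair $(\hat\xi,\hat\omega)$ is Brownian. The increment of $\hat\zeta$ over block $k+1$ lies in the cell $L_k$. Inside each block, $\hat\zeta$ differs from its linear interpolation by a Brownian bridge.

Consider the event that all of the following are at most $\epsilon/20$: the oscillations of $\omega,\hat\omega,\langle\bar v,\xi\rangle,\langle\bar v,\hat\xi\rangle$ on every block; the uniform norms of the bridges of $\langle v,\hat\zeta\rangle$; and the oscillation of $\langle v,\hat\zeta\rangle$ on the first block. By Gaussian tail bounds, it fails with probability at most
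\[
\rho_\delta=CT\delta^{-1}e^{-\epsilon^2/(C\delta)}.
\]
On this event, (\ref{eq:tube}) bounds every block increment of $\langle v,\zeta\rangle$ by $2$. So the three coordinates that determine the battery path all lie in bounded cells, and their accumulated quantization error is at most $3m\delta^2=3T\delta$.

Consequently, throughout block $k+1$, the path $s^*+\hat\omega-\langle v,\hat Z\rangle$ is within $\epsilon/2+3T\delta$ of a convex combination of the values of (\ref{eq:tube}) at times $(k-1)^+\delta$ and $k\delta$. For small $\delta$ it stays in $(-\epsilon,1+2\epsilon)$. Let $F$ be the event that $s^*+B^{-1}\sum_{i\le t}(E_i-V_i)$ leaves this interval during the phase, and put $\rho=P^1(F)$. Weak convergence gives
\begin{equation}\label{eq:fail}
\limsup_B\rho\le\rho_\delta .
\end{equation}
Since $Z$ has continuous paths, the same coupling shows that $(\hat\omega,\hat Z)\to(\omega,Z)$ uniformly in probability as $\delta\to0$.

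\textit{Step 4: Enforcing the battery constraint.} Time is divided into frames. Each has a steering phase of $B^2$ slots, followed by a hiding phase. Hiding stops as soon as $F$ occurs, and at the latest when the frame ends. At that moment we split the stored energy into a band account holding $b/2$, where $b=\epsilon B$, and a reserve holding the rest. We then run the band scheme until hiding next starts. At the very beginning, we discard energy and start the band scheme with an empty reserve.

The reserve receives $a_tE_t$. While it is more than one unit away from $(s^*+3\epsilon)B$, take $a_t=\pm4/(\bar PB)$, with the sign that moves it towards this target. Otherwise take $a_t=0$. The distance to be covered is at most $2B$. The target is therefore reached whenever the steering phase harvests at least $\bar PB^2/2$. If it is not reached, we skip the hiding phase and continue the band scheme. This has probability $O(B^{-2})$, uniformly in the past.

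During hiding, the stored energy stays between $2\epsilon B-K-1$ and $(1+6\epsilon)B+K+1$. The reserve always lies in $[0,(1+7\epsilon)B]$. So the policy is feasible for large $B$, and nothing overflows during hiding.

\textit{Step 5: The leakage.} By the chain rule and convexity, we may bound $D_1$ phase by phase, conditionally on the entire past. A steering phase or a skipped phase contributes at most the divergence part of its band costs.

Let $P^2$ be the conditional law of a hiding phase that is not skipped, including the band slots after an early stop. It agrees with $P^1$ on $F^c$. By (\ref{eq:mix}) and data processing,
\begin{align*}
D(P^2_{XY}\|\Pi_{XY})
&\le(1-\rho)D(P^1_{XY|F^c}\|\Pi_{XY})+\rho D(P^2_{XEY|F}\|\Pi)\\
&\le D(P^1_{XY}\|\Pi_{XY})+2h(\rho)+\E_{P^2}\Big[\one_F\log\frac{dP^2}{d\Pi}\Big].
\end{align*}
Up to the stopping time, the likelihood ratio is at most $M$. The last term is therefore at most $\rho\log M$ plus the expected divergence part of the band costs after the stop.

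The band scheme is restarted at most once per frame. It occupies at most $(1+\rho T+o(1))B^2$ slots per frame in expectation. By Lemma~\ref{lem:band} and (\ref{eq:listcost}), the long-run contribution of a frame to $D_1+\lambda\sum\E O_t$ is at most
\[
D(P_Z\|\WW)+2h(\rho)+\rho\log M+C_\epsilon(1+\rho T)+o(1).
\]
Let $B\to\infty$ and then $\delta\to0$. By (\ref{eq:fail}), every term containing $\rho$ vanishes.

Since $q_B^N$ is a product law, $D_2$ is at least the sum of the marginal divergences of the hiding phases. Choose a bounded continuous $\varphi$ that attains $D(P_\eta\|\WW_\eta)$ within $1$ in (\ref{eq:DV}). Apply (\ref{eq:DV}) to $\varphi(\eta^B)$ in each phase, where $\eta^B$ is the output marginal of $Z^B$. Under $q_B^n$, the law of $\eta^B$ tends to $\WW_\eta$. Under the policy it tends to $P_\eta$ in the same double limit, uniformly over frames, by Steps 3 and 4. So each frame contributes at least $D(P_\eta\|\WW_\eta)-1$ to $D_2$ in the limit.

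By (\ref{eq:account}), the excess leakage per frame is asymptotically at most $\Gamma_T+C_\epsilon$. A frame has $(1+T)B^2$ slots and the capacity is $(1+8\epsilon)B$, which proves (\ref{eq:ach}).

\subsection{Converse}

Take any policy and any window of $n$ slots, relabelled $1,\dots,n$. Let $P_t$ be the conditional law of $(X_t,Y_t)$ given $\mathcal H_t=\sigma(X^{t-1},Y^{t-1})$. For a known harvest, include $E^t$ in $\mathcal H_t$. The $X$-marginal of $P_t$ is $p$, and the chain rule gives $I(X^n;Y^n)\ge\sum_tI(X_t;Y_t|\mathcal H_t)$. Hence
\begin{align}
\Xi&\triangleq I(X^n;Y^n)-n\I_\infty+\lambda\sum_t(\E V_t-\bar P)\nonumber\\
&=D(P_{X^nY^n}\|P_{Y^n}Q^n)-\sum_t\E\log c(Y_t)\ \ge\ \sum_t\E\Delta(P_t).\label{eq:window}
\end{align}
For a known harvest, the second argument of the divergence is $P_{Y^nE^n}Q^n$.

Split the first $N$ slots into windows. Mutual information is superadditive for independent inputs, so (\ref{eq:battery}) gives
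\begin{equation}\label{eq:sumwindows}
\sum_{\text{windows}}\Big(\Xi+\lambda\sum_t\E O_t\Big)\le I(X^N;Y^N)-N\I_\infty+\lambda B .
\end{equation}

Now let $\bar P$ be regular. Put $\Gamma_-=\liminf_BB^2(\I_B-\I_\infty)$, which is finite. Fix $T$ and let $n=\lceil TB^2\rceil$. Along a sequence $B\to\infty$, (\ref{eq:sumwindows}) provides a policy and a window with
\begin{equation}\label{eq:goodwindow}
\Xi+\lambda\sum_t\E O_t\le T\Gamma_-+o(1).
\end{equation}
The expected overflow in this window is bounded. By regularity and (\ref{eq:window}), so is the expected number of slots with $q(Y_t)=0$.

Form $(\omega^B,Z^B)$ by (\ref{eq:scaled}). The law of $(X_t,Y_t')$ given $\mathcal H_t$ is carried by the support of $P^*$, so its divergence from $P^*$ is at most $C\|P_t-P^*\|_1^2$. The chain rule, convexity and (\ref{eq:quad}) give
\begin{equation}\label{eq:finiteKL}
D(P_{X^nY'^n}\|P^{*n})\le C\Xi=O(1).
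\end{equation}
Every event $G$ satisfies $P(G)\le[D(P\|\Pi)+\log2]/\log(1/\Pi(G))$. Thus (\ref{eq:finiteKL}) transfers the tightness in Donsker's theorem to $Z^B$. Along a subsequence, $(S_1/B,\omega^B,Z^B)$ converges weakly to a triple $(s_0,\omega,Z)$.

This triple is admissible. Future loads and harvests are independent of the past, and this independence passes to the limit. The path $S_1/B+\omega^B-\langle v,Z^B\rangle$ differs from the scaled battery path only through overflow and the slots with $Y_t'\ne Y_t$. Both effects vanish in probability. Finally, $D(P_Z\|\WW)<\infty$ by (\ref{eq:finiteKL}), data processing and lower semicontinuity.

Next consider the same map (\ref{eq:scaled}) under $P_{Y^n}Q^n$. Up to an error that vanishes in probability,
\[
Z_s^B(x,y)=Q(x|y)\eta_s^B(y)+\frac1B\sum_{t\le sB^2}\one\{Y_t=y\}\big(\one\{X_t=x\}-Q(x|y)\big).
\]
Given $Y^n$ (and $E^n$, if known), the summands are independent, centred and bounded. Since $\eta^B$ is tight, $B^{-2}\sum_{t\le sB^2}\one\{Y_t=y\}\to sq(y)$ uniformly in probability. By Donsker's theorem, applied conditionally, the second term converges to a Brownian motion independent of $\eta$ (and $\omega$). Its law is that of $Z-Q\eta$ under $\WW$, where it is also independent of $\eta$. The limit law of $Z^B$ is therefore $P_\eta\WW_{Z|\eta}$.

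Data processing, joint lower semicontinuity and the chain rule now turn (\ref{eq:window}) and (\ref{eq:goodwindow}) into
\[
T\Gamma_-\ge D(P_Z\|P_\eta\WW_{Z|\eta})=D(P_Z\|\WW)-D(P_\eta\|\WW_\eta)\ge\Gamma_T .
\]
Let $T\to\infty$ and then $\epsilon\to0$ in (\ref{eq:ach}). We obtain
\[
\limsup_BB^2(\I_B-\I_\infty)\le\liminf_T\frac{\Gamma_T}T\le\sup_T\frac{\Gamma_T}T\le\Gamma_- ,
\]
which proves the existence of the limits and (\ref{eq:main}).

\subsection{Explicit Bounds}

\textit{Upper bounds.} Let $Z^0\sim\WW$, with components $\xi^0,\zeta^0$ as in Step 1. For a known harvest, take $\omega$ independent of $Z^0$. For a hidden harvest, take $\omega=(\sigma_E/\sigma_2)\langle v,\zeta^0\rangle$, which is independent of $\xi^0$. Then $\beta=\omega-\langle v,Z^0\rangle$ is a Brownian motion. Its variance $\varsigma^2$ is $\sigma^2$ in the first case and $\sigma_1^2+(\sigma_2-\sigma_E)^2$ in the second.

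The taboo process $dS=u\,ds+d\beta$, with $u=\pi\varsigma^2\cot(\pi S)$, stays in $(0,1)$ and has stationary density $2\sin^2(\pi r)$ \cite{Kni}. Start it from this density, so that $\E u^2=\pi^2\varsigma^4$. Put $G=p\,\partial_uW^u$ and $Z_s=Z^0_s+G\int_0^su$. We have
\[
\sum_yG(x,y)=0,\qquad\langle v,G\rangle=-1,\qquad\sum G^2/P^*=\sigma_2^{-2}.
\]
The first two identities show that $(S_0,\omega,Z)$ is admissible. The third gives the squared Cameron--Martin norm of $G$. Adding an adapted drift to a Brownian motion produces a law whose divergence from Wiener measure is at most half the expected squared Cameron--Martin norm of the drift \cite[Proposition~1]{Leh}. The cost is therefore at most $T\pi^2\varsigma^4/(2\sigma_2^2)$.

\textit{Lower bounds.} This argument does not use regularity. It suffices to consider policies with excess leakage rate $O(B^{-2})$. Apply (\ref{eq:window}) and (\ref{eq:sumwindows}) with a single window. The excess rate is at least $\Av\Delta(P_t)+\lambda\Av O$. Hence
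\begin{equation}\label{eq:small}
\Av O=O(B^{-2}),\qquad\Av\|P_t-P^*\|_1=O(B^{-1}).
\end{equation}
Define, according to the case,
\[
\begin{array}{lllll}
\text{known:}&\mathcal G_t=\sigma(X^{t-1},Y^{t-1},E^{t-1}),&R_t=S_t,&N_t=E_t-V_t,&\varsigma=\sigma;\\[2pt]
\text{hidden:}&\mathcal G_t=\sigma(X^{t-1}),&R_t=\E[S_t|\mathcal G_t],&N_t=\bar P-\E[V_t|X^t],&\varsigma=\sigma_1.
\end{array}
\]
In both cases $\mathcal G_t\subset\mathcal H_t$, $R_t\in[0,B]$, and $R_{t+1}-R_t=N_t-\E[O_t|\mathcal G_{t+1}]$. With $u_t=\E_{P_t}V-\bar P$, we have
\[
\E[N_t|\mathcal G_t]=-\E[u_t|\mathcal G_t],\qquad
\big|\E[N_t^2|\mathcal G_t]-\varsigma^2\big|\le C\,\E\big[\|P_t-P^*\|_1\big|\mathcal G_t\big].
\]
In the hidden case, the last bound uses $|\E[V_t|\mathcal H_t,X_t]-\bar v(X_t)|\le C\|P_t-P^*\|_1$.

Fix $0<a<\pi$. The function $\phi(r)=a\tan(a(r-\frac12))$ is smooth on $[0,1]$ and satisfies $\phi'-\phi^2=a^2$. Expand a primitive of $\phi$ to second order along $R_t/B$, and average over time. The increments telescope, so (\ref{eq:small}) gives
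\[
\Av[B\phi u]=\tfrac12\varsigma^2\Av\phi'+O(B^{-1}),
\]
where $\phi$ and $\phi'$ are evaluated at $R_t/B$.

Fix $0<J'<J$. The function $g$ is convex, vanishes at zero, and is at least $J'u^2/2$ near zero. Hence $g(u)\ge wu-w^2/(2J')$ for every $u$, provided $|w|$ is small enough. Take $w=J'\varsigma^2\phi/B$ and use $\Delta(P_t)\ge g(u_t)$. This yields
\[
B^2\Av\Delta(P_t)\ge\tfrac12J'\varsigma^4\Av(\phi'-\phi^2)-O(B^{-1})=\tfrac12J'\varsigma^4a^2-O(B^{-1}).
\]
Letting $B\to\infty$, $a\to\pi$ and $J'\to J$ proves the lower bounds in (\ref{eq:bounds}), and the lower bound of order $B^{-2}$ at every $\bar P\in(0,\mu)$. This completes the proof of Theorem~\ref{th:scarce}.

\section{EHD with a Balanced Harvest}\label{sec:balanced}

When $\bar P=\mu$, an infinite battery gives zero leakage rate. A finite battery approaches this limit more slowly than in the scarce regime.

\begin{theorem}\label{th:balanced}
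Let $\bar P=\mu$ and $\sigma_0^2=\Var X+\Var E$. Then
\[
\frac{\lambda_0\sigma_0^2}{2B+3K}\le\I_B\le\bar\I_B\le\frac{\lambda_0\sigma_0^2}{2B}+O(B^{-3/2}\log B).
\]
\end{theorem}

\begin{proof}
Put $U_t=B-S_t$ and $N_t=E_t-X_t$. Then $U_{t+1}^2=(U_t-N_t-Y_t)^2-O_t^2$, and $N_t$ is centred and independent of $U_t$. Averaging this identity and (\ref{eq:battery}) gives, for every policy,
\begin{equation}\label{eq:second}
\sigma_0^2=\Av\big[2Y(U-N-Y/2)+O^2\big],\qquad\Av O=\Av Y .
\end{equation}

\textit{Achievability.} Let $y_*$ attain $\lambda_0$. Put $p_*=\Pr\{X\ge y_*\}$, $\alpha=B^{-1/2}\log B$ and $w=B^{1/2}\log B$. An \textit{active spell} starts when $S_t\le w$ and ends when $S_t\ge2w$. There are three modes $M_t$.
\begin{itemize}
\item \textit{Idle}, outside active spells: $Y_t=0$.
\item \textit{Buying}, in an active spell with $S_t\ge K$: if $X_t\ge y_*$, take $Y_t=y_*$ with probability $\alpha$; otherwise take $Y_t=0$.
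\item \textit{Emergency}, when $S_t<K$: $Y_t=X_t$.
\end{itemize}
Purchases occur only when $U_t\ge B-2w$, so (\ref{eq:second}) gives
\begin{equation}\label{eq:purchase}
\Av Y\le\frac{\sigma_0^2}{2(B-2w-2K)}.
\end{equation}

In an active spell, the battery increments are bounded and have mean at least $\alpha p_*y_*$. For small constants $c_1,c_2>0$, Taylor's formula therefore gives
\[
\E e^{-c_1\alpha S_{t+1}}\le(1-c_2\alpha^2)\,\E e^{-c_1\alpha S_t}+e^{-c_1\alpha(w-K)},
\]
where the last term covers idle slots. Since $\alpha w=\log^2B$, emergencies have frequency $O(B^{-3})$.

Each completed spell raises the battery by at least $w$, and the sum of $N_t$ over active slots has mean zero. So there are at most $\Av Y/w$ spells per slot. The mode thus changes with frequency $f=O(1/(wB))$, and its entropy rate is at most $h(f)+f\log2=O(B^{-3/2})$.

Let $q_j$ and $I_j$ be the output law and the mutual information of the channel used in mode $j$. The mode is determined by the past. Using $P(m^n)\prod_tq_{m_t}(y_t)$ as a reference law for $(M^n,Y^n)$, we obtain
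\[
I(X^n;Y^n|E^n)\le I(X^n,E^n;M^n,Y^n)\le H(M^n)+\sum_t\E I_{M_t}.
\]
The idle mode has $I_j=0$, and the emergency mode has $I_j=H(X)$. The buying mode has
\[
I_j=h(\alpha p_*)-p_*h(\alpha)=(\lambda_0+O(\alpha))\,\alpha p_*y_* .
\]
Thus $\bar\I_B\le(\lambda_0+O(\alpha))\Av Y+O(B^{-3/2})$, and (\ref{eq:purchase}) gives the upper bound.

\textit{Converse.} By (\ref{eq:second}), $\sigma_0^2\le(2B+3K)\Av Y$. Now apply (\ref{eq:lin}).
\end{proof}

\section{EHD with an Abundant Harvest}\label{sec:abundant}

Let $\bar P>\mu$. If $X\le E$ almost surely, there is no leakage for any $B$. Otherwise there is a unique $\theta>0$ with $\E e^{\theta(X-E)}=1$. Define the tilted laws $\tilde p(x)\propto p(x)e^{\theta x}$ and $\tilde p_E(u)\propto p_E(u)e^{-\theta u}$. Under them, $X-E$ has a mean $\tilde\mu>0$. Put $\kappa=D(\tilde p\|p)/\tilde\mu>0$. The two log-likelihood ratios add up to $\theta(X-E)$, so $D(\tilde p_E\|p_E)/\tilde\mu=\theta-\kappa$.

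Let $\Sigma_k=\sum_{t\le k}(X_t-E_t)$ for $k\ge1$, and define
\[
\pi_0=\Pr\{\Sigma_k\le0\text{ for all }k\},\qquad
\beta_B=\Pr\{\Sigma\text{ exceeds }B\text{ before it is }\le0\}.
\]

\begin{theorem}\label{th:abundant}
If $\bar P>\mu$ and $\Pr\{X>E\}>0$, then, as $B\to\infty$,
\[
\I_B\sim\bar\I_B\sim\kappa\pi_0B\beta_B=\Theta(Be^{-\theta B}).
\]
\end{theorem}

Here $\nu_B=\pi_0\beta_B$ is the rate of excursions of the net demand that exceed the capacity. Each of them leaks about $\kappa B$ nats, since a purchase reveals a long stretch of unusually high demand.

\begin{proof}
Say that a \textit{run} starts at $t$ if the partial sums of $X-E$ from slot $t$ exceed $B$ before they are $\le0$. The run ends when they exceed $B$. On a run, the likelihood ratio of the true law to the tilted law lies in $[e^{-\theta(B+K)},e^{-\theta B}]$. The tilted probability of a run is at least that of $\{\Sigma_k>0\text{ for all }k\}$, which is positive. Hence $\beta_B=\Theta(e^{-\theta B})$ and $\beta_B\le e^{-\theta B}$.

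Fix $0<\epsilon<\kappa$. Call a run \textit{typical} if it lasts at most $2B/\tilde\mu$ slots and, summing over it,
\begin{equation}\label{eq:typical}
\sum\log\frac{\tilde p(X_t)}{p(X_t)}\ge(\kappa-\epsilon)B,\qquad
\sum\log\frac{\tilde p_E(E_t)}{p_E(E_t)}\ge(\theta-\kappa-\epsilon)B .
\end{equation}
By the strong law under the tilted measure and the likelihood ratio bound, an atypical run starts at $t$ with probability $o(\beta_B)$.

Define $U_1=0$ and $U_{t+1}=(U_t+X_t-E_t)^+$. Then $U_{t+1}$ has the law of $\max\{0,\Sigma_1,\dots,\Sigma_t\}$. Hence $\Pr\{U_t=0\}\downarrow\pi_0>0$. Also $\Pr\{U_t>B\}\le e^{-\theta B}$, by the maximal inequality for the martingale $e^{\theta\Sigma_k}$.

\textit{Achievability.} Take $Y_t=0$ whenever this is feasible, and $Y_t=X_t$ otherwise. By induction $B-S_t\le U_t$, so $Y_t\ne0$ implies $U_{t+1}>B$. Let $M_t$ indicate that $U_t=0$ and a run starts at $t$. Then $\Pr\{M_t=1\}\to\nu_B$. Harvests after slot $n$ are independent of the first $n$ slots, so
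\[
I(X^n;Y^n|E^n)=I(X^n;Y^n|E^\infty)\le H(M^n|E^\infty)+H(Y^n|M^n).
\]
Put $\psi(a,g)=a\log(eg/a)$, which is increasing in $g$ and in $a\le g$. For any events $A$ and $G$,
\begin{equation}\label{eq:psi}
H(\one_A|\one_G)\le\psi(\Pr(A\cap G),\Pr(G))+\psi(\Pr(A\setminus G),1).
\end{equation}

First take $A=\{M_t=1\}$. Let $G$ be the event that some interval starting at $t$ satisfies the second inequality in (\ref{eq:typical}). This event depends only on the harvest. The martingale maximal inequality gives $\Pr(G)\le e^{-(\theta-\kappa-\epsilon)B}$, and $\Pr(A\setminus G)=o(\nu_B)$. By (\ref{eq:psi}),
\[
\limsup_n\tfrac1nH(M^n|E^\infty)\le(\kappa+\epsilon+o(1))B\nu_B .
\]

Next take $A=\{Y_t\ne0\}$, and let $G$ be the event that $M_s=1$ for some $s\in(t-B^2,t]$. Then $\Pr(A)\le e^{-\theta B}$ and $\Pr(G)\le(B^2+1)e^{-\theta B}$. On $A$, the last $s\le t$ with $U_s=0$ has $M_s=1$. By Chernoff's bound,
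\[
\Pr(A\setminus G)\le\sum_{k\ge B^2}\Pr\{\Sigma_k>0\}\le Ce^{-B^2/C}.
\]
The value of a nonzero $Y_t$ adds at most $\Pr(A)\log|\mathcal X|$ to the entropy. So (\ref{eq:psi}) gives $H(Y^n|M^n)/n=O(e^{-\theta B}\log B)$, which is $o(B\nu_B)$.

\textit{Converse.} Take any policy and any window of $L=\lceil B^2\rceil$ slots, and restart $U$ at its beginning. For $t\le L-2B/\tilde\mu$, let $A_t$ be the event that $U_t=0$ and a typical run starts at $t$. For $s<t$, the event $A_s\cap\{U_t=0\}$ is determined before slot $t$, so $\Pr(A_s\cap A_t)\le\beta_B^2$. By Bonferroni's inequality, $A=\bigcup_tA_t$ has probability at least $(1-o(1))L\nu_B$.

Let $\chi=\one\{Y^L\ne0\}$ and $r=\Pr\{\chi=1\}$. Let $G$ be the event that some interval in the window satisfies the first inequality in (\ref{eq:typical}). It depends only on $X^L$, and $\Pr(G)\le L^2e^{-(\kappa-\epsilon)B}$. No battery of capacity $B$ can cover a run, so $A\subset G\cap\{\chi=1\}$.

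Apply (\ref{eq:DV}) with $\varphi=a\one_G$ and $a=(\kappa-\epsilon)B-\log(BL^2)$. This gives
\[
I(X^L;Y^L)\ge rD(P_{X^L|\chi=1}\|p^L)\ge a\Pr(A)-r/B .
\]
By (\ref{eq:lin}), $r\le C\,I(X^L;Y^L)$. Therefore $I(X^L;Y^L)\ge(\kappa-\epsilon-o(1))LB\nu_B$, uniformly over policies and windows. Summing over disjoint windows and letting $\epsilon\to0$ completes the proof.
\end{proof}

\section{Binary Input Load}\label{sec:binary}

Let $X$ and $E$ be Bernoulli with parameters $q_x,p_e\in(0,1)$, as in \cite{GGP15}. All values below are in nats.

If $p_e<q_x$, both output letters are used, so every rate is regular. Here $W(0|1)=p_e/q_x$, and
\[
J=\frac1{p_e}-\frac1{1-q_x+p_e},\qquad\sigma_1^2=\frac{p_e^2(1-q_x)}{q_x},\qquad\sigma_2^2=p_e\Big(1-\frac{p_e}{q_x}\Big).
\]
As $p_e\to0$ with $q_x$ fixed, $J\sigma_2^2\to1$ and $(\sigma_2-\sigma_E)^2=O(p_e^3)$. The bounds in (\ref{eq:bounds}) then meet:
\[
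\Gamma\sim\frac{\pi^2}2\Big(\frac{1-q_x}{q_x}\Big)^2p_e^3,\qquad\bar\Gamma\sim2\pi^2p_e .
\]

For $q_x=0.7$ and a mean harvest of $0.1$, (\ref{eq:bounds}) gives the following ranges. The hidden and known problems coincide for a constant harvest.
\begin{center}
\begin{tabular}{lc}
\hline
Harvest & Coefficient of $B^{-2}$\\
\hline
Bernoulli, known to the UP & $[1.19,\ 1.87]$\\
Constant & $[0.29,\ 0.47]$\\
Bernoulli, hidden from the UP & $[0.00067,\ 0.00109]$\\
\hline
\end{tabular}
\end{center}
All three have the same infinite-battery limit. Yet, for large $B$, the hidden random harvest has an excess leakage more than $250$ times smaller than the constant one. The policy must randomize its output in any case, and it can align this randomization with the hidden harvest so that their effects on the battery nearly cancel.

If $p_e=q_x$, Theorem~\ref{th:balanced} gives
\[
\I_B\sim\bar\I_B\sim\frac{q_x(1-q_x)\log(1/q_x)}B .
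\]

If $p_e>q_x$, put $\varrho=q_x(1-p_e)/(p_e(1-q_x))=e^{-\theta}$. Tilting exchanges the two Bernoulli laws, so $\tilde\mu=p_e-q_x$. For integer $B$, the gambler's ruin formula gives $\pi_0=1-\varrho$ and $\beta_B\sim(p_e-q_x)\varrho^{B+1}$. By Theorem~\ref{th:abundant},
\[
\I_B\sim\bar\I_B\sim D\big(\mathrm{Ber}(p_e)\|\mathrm{Ber}(q_x)\big)\,(1-\varrho)\,B\varrho^{B+1}.
\]

\section{Conclusions}\label{sec:conclusion}

For independent i.i.d.\ loads and harvests on finite alphabets, we have determined how fast a finite battery approaches the infinite-battery privacy limit. Hiding the harvest can greatly reduce the leading correction when energy is scarce. It has no effect on the leading term when the harvest is balanced or abundant. We have not found closed forms for $\Gamma$ and $\bar\Gamma$, nor the leading constant at the finitely many rates that are not regular. An exact expression at a fixed positive capacity also remains open.

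\begin{thebibliography}{99}
\bibitem{GVG} J. G\'omez-Vilardeb\'o and D. G\"und\"uz, ``Smart meter privacy for multiple users in the presence of an alternative energy source,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~10, 2015.
\bibitem{GGP15} G. Giaconi, D. G\"und\"uz, and H. V. Poor, ``Smart meter privacy with an energy harvesting device and instantaneous power constraints,'' in \emph{Proc. IEEE ICC}, 2015, arXiv:1506.02031.
\bibitem{GGP18} G. Giaconi, D. G\"und\"uz, and H. V. Poor, ``Smart meter privacy with renewable energy and an energy storage device,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13, 2018, arXiv:1703.08390.
\bibitem{TGP} O. Tan, D. G\"und\"uz, and H. V. Poor, ``Increasing smart meter privacy through energy harvesting and storage devices,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{GG16} G. Giaconi and D. G\"und\"uz, ``Smart meter privacy with renewable energy and a finite capacity battery,'' in \emph{Proc. IEEE SPAWC}, 2016, arXiv:1605.04814.
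\bibitem{EDG} E. Erdemir, P. L. Dragotti, and D. G\"und\"uz, ``Privacy-cost trade-off in a smart meter system with a renewable energy source and a rechargeable battery,'' arXiv:1902.07739, 2019.
\bibitem{LKM} S. Li, A. Khisti, and A. Mahajan, ``Information-theoretic privacy for smart metering systems with a rechargeable battery,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018, arXiv:1510.07170.
\bibitem{SK} R. Srivastava and C. E. Koksal, ``Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, 2013, arXiv:1009.0569.
\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{Har} J. M. Harrison, ``Brownian models of queueing networks with heterogeneous customer populations,'' in \emph{Stochastic Differential Systems, Stochastic Control Theory and Applications}. Springer, 1988.
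\bibitem{Kni} F. B. Knight, ``Brownian local times and taboo processes,'' \emph{Trans. Amer. Math. Soc.}, vol.~143, 1969.
\bibitem{Leh} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, 2013, arXiv:1006.3028.
\bibitem{Igl} D. L. Iglehart, ``Extreme values in the GI/G/1 queue,'' \emph{Ann. Math. Statist.}, vol.~43, 1972.
\bibitem{DE} P. Dupuis and R. S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\end{thebibliography}

\end{document}
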